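# Learned Masks Can Hide Misalignment: Sharp Identification Rates for Modular Video–Text Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modular video–text models match each frame to its caption on a learned subset of coordinates. The identification theorem of MoVA (Zhu et al., 2026) asserts that such models recover unions and intersections of the true concept blocks. Its argument assumes unlimited data and zero alignment tolerance. Away from that limit, a learned mask can switch a coordinate off wherever the encoder is wrong, and compensate by switching on coordinates that agree by chance. We determine the cost of this behavior and show how to remove it. Under one added margin constraint, every near-minimizer of a sparse masked contrastive loss identifies all these blocks with squared error linear in the tolerance. With $n$ videos, latent dimension $p$, smoothness $\beta$ and adversarial misalignment $\sigma$, the error is $O(\sigma^2+n^{-2\beta/p})$, up to a logarithmic factor if $p\le2\beta$. No estimator has a better rate, even if it is given the true masks. Without the margin constraint, we find the sharp rate for maximizing the number of aligned coordinates when $T$ frames share a mask. The error is linear in the tolerance exactly when $T\ge p/\beta$, and matches the above rate in $n$ exactly when $T\ge2$.

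**Keywords:** Video–Text Alignment · Identifiability · Minimax Rates

## 1 Introduction

A caption seldom describes everything in a frame, and a frame seldom shows everything in its caption. Modular models therefore compare the two representations only on coordinates chosen by a mask. SmartCLIP [2] does this for images. MoVA, by Zhu et al. [1], does it for video and states that unions and intersections of the true mask supports are block-wise identifiable.

That theorem leaves two issues open. First, its program minimizes mask size subject to masked alignment, which does not by itself force identification. If the empty mask is admissible, every pair of encoders is optimal. The proof excludes missing coordinates by appealing to negative pairs, which do not appear in the program. Second, the program has a tolerance $\eta>0$, but the proof treats only $\eta\to0$, with unlimited data that obey the model exactly.

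The second issue needs more than a generalization bound, because the learner chooses where its own error is measured. A chance agreement to accuracy $\delta$ on $T$ frames has probability of order $\delta^T$. Activating all such agreements costs about $\delta^{T+2}$. A tolerance $\eta$ therefore buys spurious matches of mass $m\asymp\eta^{T/(T+2)}$. In exchange, the learner can stop aligning a true concept on a region of volume $m$. A $\beta$-smooth encoder can hide squared error $m^{1+2\beta/p}$ there, which may be far larger than $\eta$.

Our contributions are the following.

- **Identification at positive tolerance.** We include the contrastive term in the program and add a margin constraint. All unions of intersections of masks are then identified from a finite, perturbed sample, with error $O(\eta)$ (Theorem 4.3).
- **Optimality.** The resulting rate matches a lower bound that holds even with known masks (Proposition 4.4). At zero tolerance we obtain the conclusion of [1] under qualitative assumptions (Proposition 4.5).
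- **A temporal threshold.** Without the margin constraint, the calculation above gives the true worst-case exponent. This determines how many frames per segment can replace the constraint (Theorem 5.1).

## 2 Related Work

### 2.1 Video–Text Alignment

CLIP [3] aligns whole images with whole captions, and CLIP4Clip [4] transfers this approach to video. SmartCLIP [2] and MoVA [1] add learned masks, sparsity penalties and contrastive losses computed after masking. We take the generative model, the alignment constraint and the different-frame same-mask loss from [1]. Neither [1] nor [2] gives an error bound.

### 2.2 Latent Variable Identification

Von Kügelgen et al. [5] and Daunhawer et al. [6] identify one fixed block shared by two views. Yao et al. [7] treat several views with known grouping. They derive rules for combining identified blocks, and they maximize the number of aligned coordinates of invertible encoders. We use both ideas. Shu et al. [8] give an earlier calculus of unions and intersections. Locatello et al. [9] and Li et al. [10] allow the shared subset to be hidden, and identify it by exact distribution matching. Recent population results cover partial sharing across modalities [11] and known visibility patterns [12].

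The closest quantitative result is due to Lyu et al. [13]. They consider one fixed shared block that is independent of the private variables. They bound the mean squared derivative of the learned block in the private directions by $O(n^{-1/3})$, for classes with Rademacher complexity $O(n^{-1/2})$. Other approximate guarantees concern nearly isometric mixing [14,15], violations of conditional independence [16], and linear mixing across environments [17]. To our knowledge, no earlier work gives rates for nonlinear encoders with masks learned separately for each pair.

## 3 Problem Formulation

**Notations.** Let $I=[0,1]$ and $[k]=\{1,\dots,k\}$, and let $u_B\in I^B$ be the subvector indexed by $B$. Fix $\beta\ge1$ and put $b=\lceil\beta\rceil-1$. The Hölder norm $\|f\|_\beta$ is the largest of the sup norms of the derivatives of order at most $b$ and the $(\beta-b)$-Hölder constants of those of order $b$. A bijection of a cube onto itself is *$L$-regular* if it and its inverse are $L$-Lipschitz and have coordinates of Hölder norm at most $L$. For $\beta=1$ no differentiability is required.

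**Data-generating process.** A frame has latent vector $U\in I^{p_{\rm V}}$ and its caption has latent vector $W\in I^{p_{\rm T}}$. Each includes semantic and nuisance coordinates. Put

$$p=\max(p_{\rm V},p_{\rm T}),\qquad d=\min(p_{\rm V},p_{\rm T}),\qquad \alpha=p/\beta .$$

The model of [1] equates a masked frame latent with a masked text latent. A coordinate active in only one of the two masks would have to vanish, which has probability zero for continuous latents. The two masks thus have a common support $\mathbf S\subseteq[d]$, and the model is

$$X=g^{\rm V}(U),\qquad Y=g^{\rm T}(W),\qquad U_{\mathbf S}=W_{\mathbf S}. \tag{1}$$

The mask takes values in an unknown family $\mathcal M$. Let $\mathcal B$ be the closure of $\mathcal M$ under unions and intersections. Coordinates that lie in no mask are nuisances, and their number is unknown.

We draw independent copies $(U_i,W_i,S_i)$, one frame from each of $n\ge2$ videos. The learner sees only $g^{\rm V}(U_i')$ and $g^{\rm T}(W_i')$, where $U_i',W_i'$ are any points of the cubes with

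$$\frac1n\sum_i\zeta_i^2\le\sigma^2,\qquad \zeta_i=|U_i'-U_i|+|W_i'-W_i|. \tag{2}$$

The perturbations may depend on the whole sample. The case $\sigma=0$ is the model of [1].

For encoders $(\hat g^{\rm V},\hat g^{\rm T})$, write $F=\hat g^{\rm V}\circ g^{\rm V}$ and $G=\hat g^{\rm T}\circ g^{\rm T}$. Define

$$\Delta_j(u,w)=F_j(u)-G_j(w),\qquad A_\delta(u,w)=\{j\in[d]:|\Delta_j(u,w)|\le\delta\}.$$

A *relabelling* applies one permutation to the first $d$ outputs of both encoders, and to the learned masks.

**Goal.** After a single relabelling, the outputs indexed by each $B\in\mathcal B$ should (a) determine the true block and (b) depend on nothing else.

**Examples.** Take the caption "a dog chases a ball along a beach". Some frames show the dog and the ball, and others show the dog and the beach, so the intersection isolates the dog. Suppose an encoder mixes illumination into its dog coordinate on backlit frames only. If its mask omits that coordinate on those frames, the alignment loss does not register the mistake.

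## 4 Identification Theory

**Definition 4.1 (Block-wise error).** For $B\in\mathcal B$ and a fresh pair from (1), let

$$\begin{aligned}\operatorname{err}_K(B)=\inf_{h,\bar h}\ \mathbb E\big[\,&|F_B(U)-h(U_B)|^2+|G_B(W)-h(W_B)|^2\\ +\,&|\bar h(F_B(U))-U_B|^2+|\bar h(G_B(W))-W_B|^2\big],\end{aligned}$$

where $h,\bar h:I^B\to I^B$ range over $K$-Lipschitz maps.

The infimum is attained by compactness. Zero error therefore gives block-wise identifiability in the sense of [1], with one invertible map for both modalities.

**Learning objective.** Let $\hat u_i=F(U_i')$ and $\hat w_i=G(W_i')$ be the codes of the observed data. The learner chooses encoders from a class $\mathcal H$ and an arbitrary mask $\hat S_i\subseteq[d]$ for each pair. With $D_{il}=\sum_{j\in\hat S_i}(\hat u_{lj}-\hat w_{ij})^2$, it minimizes

$$-\frac1n\sum_i\log\frac{e^{-D_{ii}/\tau}}{\frac1n\sum_l e^{-D_{il}/\tau}}+\frac\lambda n\sum_i|\hat S_i| \tag{3}$$

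subject to the alignment constraint

$$\frac1n\sum_iD_{ii}\le\eta. \tag{4}$$

The first term of (3) is the different-frame same-mask loss of [1], with Euclidean rather than cosine similarity.

We add one constraint. Call pair $i$ a *near miss* if $|\hat u_{ij}-\hat w_{ij}|\le\rho$ for some $j\in[d]\setminus\hat S_i$, and let $N$ be the set of near misses. The *margin constraint* is

$$\frac1n\sum_{i\in N}\varphi(\hat u_i)^2\le\frac{\sqrt\rho}{n}\sum_{i=1}^n\varphi(\hat u_i)^2+\eta\qquad\text{for all }\|\varphi\|_\beta\le1, \tag{5}$$

together with the same inequality for the codes $\hat w_i$. Near misses may occur, but they may not concentrate in any region. The constraint uses only learned quantities. It is a localized analogue of the margin condition in classification [18].

**Condition 4.2 (Identification Conditions).**

(i) *Regularity and invertibility.* The class $\mathcal H$ contains the pair of inverse generators. For every member of $\mathcal H$, the maps $F$ and $G$ are $L$-regular.

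(ii) *Support and view diversity.* For $S\in\mathcal M$, let $\mu_S$ be the uniform law on $\Gamma_S=\{(u,w):u_S=w_S\}$. The measure $\mathbb P((U,W)\in\cdot\,,\ \mathbf S=S)$ has a density with respect to $\mu_S$ with values in $[1/\kappa,\kappa]$.

These are quantitative forms of the assumptions in [1], whose proof also takes the encoders to be invertible. Concepts, nuisances and masks may all be dependent. Temporal stability is not assumed. Constants below may depend on $p_{\rm V},p_{\rm T},\beta,L,\kappa$. Put

$$r_n=\begin{cases}n^{-2\beta/p},&p>2\beta,\\ (\log n/n)^{2\beta/p},&p\le2\beta.\end{cases}$$

**Theorem 4.3 (Identification Theorem).** *Assume Condition 4.2. Fix $\lambda\ge0$, a sufficiently small $\rho>0$, and a temperature $0<\tau\le\tau_0(\rho,\lambda)$. There are constants $C,K$ such that the following holds with probability at least $1-n^{-2\beta}$ whenever $\eta\ge C(\sigma^2+r_n)$.*

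*The constraints (4)–(5) are feasible. Every feasible point whose objective (3) is within $1$ of the infimum satisfies, after one relabelling,*

$$\max_{B\in\mathcal B}\operatorname{err}_K(B)\le C\eta,\qquad \mathbb P\big(A_{\eta^{1/3}}(U,W)\ne\mathbf S\big)\le C\eta^{1/3}.$$

*The same holds for every feasible point that maximizes $\sum_i|\hat S_i|$.*

Taking $\eta=C(\sigma^2+r_n)$ gives error $O(\sigma^2+r_n)$. This is optimal for $p>2\beta$, and optimal up to the logarithm otherwise.

**Proposition 4.4 (Lower bound).** *Fix $\mathcal M$, $K$, and $B\in\mathcal B$ with $0<|B|<p$. Let $\sigma\le1$, $\kappa\ge|\mathcal M|$, and $L$ be sufficiently large. There is $c>0$, independent of $n$ and $\sigma$, with the following property. For every estimator, even one given $S_1,\dots,S_n$, some model satisfying Condition 4.2 and (2) has*

$$\mathbb E\min_{\text{relabellings}}\operatorname{err}_K(B)\ge c\,(\sigma^2+n^{-2\beta/p}).$$

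At zero tolerance the quantitative assumptions can be dropped.

**Proposition 4.5 (Zero tolerance).** *Replace $I$ by any nondegenerate interval, possibly $\mathbb R$. In Condition 4.2, require of $F,G$ only that they are locally bi-Lipschitz homeomorphisms, and of the densities only that they are positive with respect to Lebesgue measure on $\Gamma_S$. Suppose that encoders and a mask $\hat S(X,Y)$ maximize $\mathbb E|\hat S|$ subject to $\hat S\subseteq A_0$ almost surely. Then, after relabelling, $\hat S=\mathbf S$ almost surely. Moreover, each $B\in\mathcal B$ has a homeomorphism $h_B$ with $F_B(u)=h_B(u_B)$ and $G_B(w)=h_B(w_B)$.*

**Concept preservation.** The decoder $\bar h$ recovers any union of masks from either modality. This includes combinations of concepts that no single pair shares.

**Concept disentanglement.** The outputs indexed by an intersection are within squared error $O(\eta)$ of a function of that intersection alone. Thresholding the code differences also recovers the mask of a new pair.

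**Theoretical contribution.** Compared with [1,2], Theorem 4.3 covers positive tolerance, finite samples, inexact matching, a fixed temperature and inexact minimization. With Proposition 4.4, it shows that hiding the masks does not change the minimax exponent. The sparsity weight $\lambda$ may be zero, since identification comes from the negative pairs and the constraints.

## 5 Temporal Stability and the Cost of Unconstrained Masks

We now remove the margin constraint and ask whether temporal stability, as assumed in [1], can replace it.

**Clips.** Each video supplies $T$ frames known to share one mask, and $\sigma=0$. On the event $\mathbf S=S$, the vector $(U^1,\dots,U^T,W)$ has a density in $[1/\kappa,\kappa]$ with respect to the uniform law on $\{u^t_S=w_S\text{ for all }t\}$. The case $T=1$ needs no knowledge of segments. Errors are evaluated on the first frame.

**Training objective.** At low temperature, (3) rewards the number of aligned coordinates; see (10) below. We study this count directly, as in [7]:

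$$\max\ \sum_i|\hat S_i|\qquad\text{s.t.}\qquad\frac1n\sum_i\sum_{t=1}^T\sum_{j\in\hat S_i}\Delta_j(U_i^t,W_i)^2\le\eta. \tag{6}$$

**Theorem 5.1 (Temporal threshold).** *Let $\beta>1$ and assume Condition 4.2(i). There are $C,K$, depending also on $T$, such that for each $\eta\ge0$, with probability at least $1-n^{-2\beta}$, every solution of (6) satisfies after relabelling*

$$\max_{B\in\mathcal B}\operatorname{err}_K(B)\le C\big(\eta+r_n+m^{1+2/\alpha}\big),\qquad m=\eta^{\frac T{T+2}}+n^{-\frac T{T+\alpha}}.$$

*Conversely, let $p_{\rm V}=p_{\rm T}\ge2$ and $\mathcal M=\{\{1\}\}$, with uniform latents and $L$ sufficiently large. With probability tending to one as $n\to\infty$, the following bounds hold for every solution, every relabelling and every $K$.*

*(a) For each small fixed $\eta>0$ and a suitable $\mathcal H=\mathcal H_\eta$, $\operatorname{err}_K(\{1\})\ge c\,\eta^{\frac T{T+2}(1+2/\alpha)}$.*

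*(b) For $T=1$, $\eta=0$ and a suitable $\mathcal H=\mathcal H_n$, $\operatorname{err}_K(\{1\})\ge c\,n^{-\frac1{1+\alpha}(1+2/\alpha)}$.*

The exponent in (a) is at least one exactly when $T\ge\alpha=p/\beta$. Likewise, $\frac T{T+\alpha}(1+2/\alpha)\ge2/\alpha$ exactly when $T\ge2$.

For example, take $p=10$, $\beta=2$ and $T=1$. The worst-case errors of (6) have orders $\eta^{7/15}$ and $n^{-7/30}$. Adding (5) improves them to $\eta$ and $n^{-2/5}$.

## 6 Conclusion

Learned masks can conceal encoder errors, and this changes the exponent of identification. A margin constraint, or sufficiently long segments, restores the optimal rate. Our guarantees are statistical. We give no efficient algorithm for the constrained program and report no experiments. The constants depend on the dimension and are not explicit, because one step uses compactness. Non-invertible encoders remain open.

# Supplementary Material

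## A Proof

Lemmas A.1–A.3 show that encoders which align nearly as many coordinates as the truth are uniformly close to an exact solution. Any true coordinate that the mask omits is then a near miss, so (5) controls the hidden error. Lemma A.4 converts alignment error into block-wise error, and Lemma A.5 handles sampling. The main results follow.

The constants $c,C$ depend only on $p_{\rm V},p_{\rm T},\beta,L,\kappa$ unless indicated otherwise. We write $\|\cdot\|$ for the Lebesgue $L^2$ norm and $\|\cdot\|_S$ for the $L^2(\mu_S)$ norm. The symbols $\mathbb E_n,\mathbb P_n$ denote averages over the *unperturbed* sample, and $1_S$ is the indicator of $\mathbf S=S$. The projection $\Pi_B$ integrates out the coordinates outside $B$.

We use the following standard facts about functions of bounded Hölder norm on cubes of dimension at most $p$.

- **(H1)** They admit sup-norm $\delta$-nets of log-cardinality at most $C\delta^{-\alpha}$, for $\delta\le1$ [19].
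- **(H2)** On a subcube of side $r$, each is within $Cr^\beta$ of a polynomial of degree at most $b$. On that subcube, the sup norm of such a polynomial is at most $Cr^{-p/2}$ times its $L^2$ norm.
- **(H3)** By (H2), $\|f\|_\infty\le C(r^\beta+r^{-p/2}\|f\|)$ for $r\le1$. Hence $\|f\|_\infty\le C\|f\|^{2/(2+\alpha)}$.
- **(H4)** Composition with an $L$-regular map increases the Hölder norm by at most a constant factor.

**Lemma A.1 (Extra agreements are rare).** *If $F,G$ are $L$-regular and $\delta\le1$, then $\mathbb P(|A_\delta|>|\mathbf S|)\le C\delta$.*

*Proof.* Fix $S$ of size $k<d$, a point $w$, and $A\subseteq[d]$ of size $k+1$. The set
$$\{y\in I^{p_{\rm V}}:|y_j-G_j(w)|\le\delta\text{ for all }j\in A\}$$
is covered by $C\delta^{-(p_{\rm V}-k-1)}$ sets of diameter $C\delta$. The preimage of each under $F$ meets the fibre $\{u:u_S=w_S\}$ in measure at most $C\delta^{p_{\rm V}-k}$. Sum over the cover and over $A$, integrate in $w$, and use the upper density bound. ∎

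Call $(F,G)$ *exact* if every $B\in\mathcal B$ has a homeomorphism $h_B$ of $I^B$ with $F_B(u)=h_B(u_B)$ and $G_B(w)=h_B(w_B)$. If $F$ is $L$-bi-Lipschitz, so is $h_B$, because $h_B^{-1}(y_B)=(F^{-1})_B(y)$.

**Lemma A.2 (Rigidity).** *Let $F,G$ be homeomorphisms of the latent spaces with $|A_0|\ge|S|$ everywhere on $\Gamma_S$, for every $S\in\mathcal M$. Then a relabelling of $(F,G)$ is exact. Here $I$ may be any nondegenerate interval.*

*Proof.* **Step A: One output set for each mask.** Fix $S$ with $0<|S|<d$, and fix $s\in I^S$. Write $u=(s,a)$ and $w=(s,a')$. The closed sets
$$\{(a,a'):F_A(s,a)=G_A(s,a')\},\qquad A\subseteq[d],\ |A|=|S|,$$
form a finite cover. One of them therefore contains a product $O\times O'$ of nonempty open sets. On $O$ and $O'$, both $F_A(s,\cdot)$ and $G_A(s,\cdot)$ equal one constant $y$.

The map $F_{A^c}(s,\cdot)$ is injective on $O$, so its image is open by invariance of domain. Given any $a'$, we can thus choose $a\in O$ with $F_j(s,a)\ne G_j(s,a')$ for all $j\in[d]\setminus A$. The hypothesis forces $A_0=A$ at this pair, so $G_A(s,a')=y$. By symmetry, $F_A(s,\cdot)\equiv y$.

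Since $A_0=A$ at some pair, no other set of size $|S|$ agrees on the whole product of fibres. The sets of $s$ belonging to the different $A$ are therefore closed, disjoint, and cover $I^S$. By connectedness, one set $A(S)$ works for all $s$. Thus $F_{A(S)}$ and $G_{A(S)}$ are the same function of the coordinates in $S$. For $S=\emptyset$ or $S=[d]$, this holds directly with $A(S)=S$.

**Step B: The inverse.** Let $A=A(S)$ and let $y$ be interior to $I^A$. Homeomorphisms preserve interiors. So the connected slice $\{y\}\times\operatorname{int}I^{A^c}$ is a disjoint union of sets $F(\{s\}\times\operatorname{int}I^{S^c})$. Each is open in the slice by invariance of domain, so only one $s$ occurs. By continuity, $(F^{-1})_S$ depends only on the coordinates in $A$.

**Step C: A common relabelling.** Call $(B,A)$ *matched* if $F_A$ depends only on the coordinates in $B$, and $(F^{-1})_B$ only on those in $A$. The two induced maps are then mutually inverse homeomorphisms, so $|A|=|B|$.

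A function on a product that depends only on $u_B$, and also only on $u_{B'}$, depends only on $u_{B\cap B'}$. Matched pairs are therefore closed under intersections, as well as unions. In particular,
$$\Big|\bigcap_{S\in\mathcal V}A(S)\Big|=\Big|\bigcap_{S\in\mathcal V}S\Big|\qquad\text{for every nonempty }\mathcal V\subseteq\mathcal M.$$
By inclusion–exclusion, corresponding cells of the two Venn diagrams have equal size. One relabelling thus makes $A(S)=S$ for all $S$, and then $(B,B)$ is matched for every $B\in\mathcal B$. By Step A, $G_B$ is given by the same function as $F_B$. ∎

**Lemma A.3 (Coarse identification).** *For every $\omega>0$ there is $\delta_0(\omega)>0$ with the following property. If $F,G$ are $L$-regular and $\mathbb E|A_\delta|\ge\mathbb E|\mathbf S|-\delta$ for some $0<\delta\le\delta_0$, then a relabelling of $(F,G)$ is within $\omega$, in sup norm, of an exact $L$-bi-Lipschitz pair.*

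*Proof.* Lemma A.1 gives $\mathbb E(|A_\delta|-|\mathbf S|)_+\le C\delta$. The hypothesis and the lower density bound then give
$$\mu_S(|A_\delta|<|S|)\le C\delta\qquad(S\in\mathcal M). \tag{7}$$

Suppose the lemma fails along a sequence with $\delta\to0$. Pass to a subsequence on which $\mathcal M$ is fixed and, by Arzelà–Ascoli, the maps and their inverses converge uniformly. The limits are $L$-bi-Lipschitz bijections.

Suppose the limit had $|A_0|<|S|$ at a point of $\Gamma_S$. Then eventually $|A_\delta|<|S|$ on a fixed neighborhood of that point, contradicting (7). So the limit is exact after relabelling, by Lemma A.2. This contradicts the choice of the sequence. ∎

**Lemma A.4 (From alignment to blocks).** *There are $\omega_0,C,K$ with the following property. Suppose an $L$-regular pair is within $\omega_0$ of an exact $L$-bi-Lipschitz pair $(F^0,G^0)$, and $\|\Delta_j\|_S^2\le\varepsilon$ whenever $j\in S\in\mathcal M$. Then $\operatorname{err}_K(B)\le C\varepsilon$ for all $B\in\mathcal B$.*

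*Proof.* The marginal densities are bounded, so it suffices to work with Lebesgue measure.

**Step A: The forward map.** For $j\in S$, independence of the two fibres under $\mu_S$ gives
$$\|\Delta_j\|_S^2=\|F_j-\Pi_SF_j\|^2+\|G_j-\Pi_SG_j\|^2+\|\Pi_SF_j-\Pi_SG_j\|^2 .$$
Each $j\in B$ lies in some intersection $J=\bigcap_{S\in\mathcal V}S\subseteq B$. The projections commute and $\Pi_J=\prod_{S\in\mathcal V}\Pi_S$. Hence $\|F_j-\Pi_JF_j\|^2$, $\|G_j-\Pi_JG_j\|^2$ and $\|\Pi_JF_j-\Pi_JG_j\|^2$ are all at most $C\varepsilon$. Also $\|\Pi_BF_j-\Pi_JF_j\|\le\|F_j-\Pi_JF_j\|$. The $L$-Lipschitz map $h=\Pi_BF_B$ therefore satisfies
$$\|F_B-h\|^2+\|G_B-h\|^2\le C\varepsilon .$$

**Step B: Approximate injectivity.** Put $e(s)^2=\int|F_B(s,a)-h(s)|^2\,da$, so that $\|e\|^2\le C\varepsilon$. We claim
$$|s-s'|\le C_1\big(|h(s)-h(s')|+e(s)+e(s')\big). \tag{8}$$

Take $\omega_0=1/(32L^3)$. Since $h$ is within $\omega_0$ of an $L$-bi-Lipschitz map, (8) holds when $|s-s'|\ge1/(8L^2)$. It also holds when $k:=p_{\rm V}-|B|$ is zero, since then $h=F$.

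In the remaining case, $\Phi=F^0_{B^c}(s,\cdot)$ is a bijection of $I^k$ with $L$-Lipschitz inverse. The maps
$$R=\Phi^{-1}\circ F_{B^c}(s,\cdot),\qquad R'=\Phi^{-1}\circ F_{B^c}(s',\cdot)$$
are $L^2$-Lipschitz. They move points by at most $L(\omega_0+L|s-s'|)\le1/4$. Brouwer's theorem, applied to $a\mapsto y+a-R(a)$, shows that $R$ attains every $y\in[1/4,3/4]^k$. The same holds for $R'$.

By Markov's inequality, the set $\{a:|F_B(s,a)-h(s)|>\Lambda e(s)\}$ has measure at most $\Lambda^{-2}$. Its image under $R$ has measure at most $L^{2k}\Lambda^{-2}$, and likewise for $s'$ and $R'$. Choose $\Lambda$ with $2L^{2k}\Lambda^{-2}<2^{-k}$. There are then $a,a'$ outside the two exceptional sets with $R(a)=R'(a')$. The points $F(s,a)$ and $F(s',a')$ differ only on $B$, so
$$|s-s'|\le L|F_B(s,a)-F_B(s',a')|\le L\big(|h(s)-h(s')|+\Lambda e(s)+\Lambda e(s')\big).$$

**Step C: The decoder.** As in McShane's extension formula, set
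$$\bar h_j(y)=\inf_{s'}\{s'_j+C_1|y-h(s')|+C_1e(s')\},$$
truncated to $I$. This function is $C_1$-Lipschitz. Taking $s'=s$ for one direction and using (8) for the other gives $|\bar h_j(h(s))-s_j|\le C_1e(s)$. Hence
$$|\bar h(y)-s|\le C\big(|y-h(s)|+e(s)\big).$$
Apply this with $(y,s)=(F_B(u),u_B)$ and with $(G_B(w),w_B)$, then square and integrate. ∎

**Lemma A.5 (Sampling).** *Fix $S\in\mathcal M$, an event $E\subseteq\{\mathbf S=S\}$ and $\theta\in(0,1)$. For $n\ge n_0(\theta)$, the following holds with probability at least $1-n^{-3\beta}$. For all $D=f(u)-g(w)$ with $\|f\|_\beta,\|g\|_\beta\le1$,*
$$\mathbb E_n[1_ED^2]\le96\,\mathbb E[1_ED^2]+\theta\|D\|_S^2+C_\theta r_n,$$
*and the same inequality holds with $\mathbb E$ and $\mathbb E_n$ exchanged.*

*Proof.* **Case $\alpha>2$.** For a fixed event $E'$, Bernstein's inequality gives, with probability at least $1-2e^{-x}$,
$$\mathbb P_n(E')\le2\mathbb P(E')+4x/n,\qquad \mathbb P(E')\le2\mathbb P_n(E')+4x/n .$$
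For each dyadic $\delta\in[n^{-1/\alpha},1]$, apply this to $E\cap\{|D'|>2\delta\}$, with $D'$ in a $\delta$-net and $x=C(\delta^{-\alpha}+\log n)$. By (H1) and a union bound, all $D$ and all these $\delta$ satisfy
$$\mathbb P_n(E,|D|>3\delta)\le2\,\mathbb P(E,|D|>\delta)+C(\delta^{-\alpha}+\log n)/n,$$
and likewise with $\mathbb P,\mathbb P_n$ exchanged.

Let $\delta_*$ be the smallest scale. Since $|D|\le2$, pointwise
$$D^2\le9\delta_*^2+36\sum_\delta\delta^21\{|D|>3\delta\},\qquad \sum_\delta\delta^21\{|D|>\delta\}\le\tfrac43D^2 .$$
Combining these gives the factor $96$. The remainder is at most $C(\delta_*^2+\delta_*^{2-\alpha}/n+\log n/n)\le Cr_n$.

**Case $\alpha\le2$.** We follow the least-squares argument of [20]. Use grids of side $1/M$, where $M=\lfloor c_\theta(n/\log n)^{1/p}\rfloor$. By (H2), $D$ is uniformly within $CM^{-\beta}$ of some $D'=f'-g'$ with $f',g'$ piecewise polynomial of degree at most $b$.

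On $\Gamma_S$ we have the orthogonal decomposition $D'=(f'-\Pi_Sf')-(g'-\Pi_Sf')$. Both terms are piecewise polynomial. So (H2) gives $\sup_{\Gamma_S}|D'|^2\le CM^p\|D'\|_S^2$.

Let the vector $\xi$ list an $L^2(\mu_S)$-orthonormal basis of the space of such $D'$. It has at most $CM^p$ entries, and $|\xi|^2\le CM^p$. The matrix $Z=1_E\xi\xi^\top$ thus has $\|Z\|_{\rm op}\le CM^p$ and $\|\mathbb EZ^2\|_{\rm op}\le CM^p$.

The matrix Bernstein inequality [21] states that independent centered symmetric $q\times q$ matrices $Z_i$ of norm at most $R$ satisfy
$$\mathbb P\Big(\Big\|\sum_i Z_i\Big\|_{\rm op}\ge x\Big)\le2q\exp\Big(-\frac{x^2/2}{\|\sum_i\mathbb EZ_i^2\|_{\rm op}+Rx/3}\Big).$$
It gives $\|\mathbb E_nZ-\mathbb EZ\|_{\rm op}\le\theta/4$, except with probability $CM^pe^{-cn\theta^2/M^p}$. This is at most $n^{-3\beta}$ for small $c_\theta$. Hence $|(\mathbb E_n-\mathbb E)[1_ED'^2]|\le\frac\theta4\|D'\|_S^2$ for all $D'$. Passing between $D$ and $D'$ with $(x+y)^2\le2x^2+2y^2$ proves the claim. ∎

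Apply Lemma A.5 with $E=\{\mathbf S=S\}$ and $\theta=1/(2\kappa)$, and rescale. For all $D=f-g$ with Hölder norms at most $2L$, we obtain

$$\|D\|_S^2\le C\big(\mathbb E_n[1_SD^2]+r_n\big),\qquad \mathbb E_n[1_SD^2]\le C\big(\|D\|_S^2+r_n\big). \tag{9}$$

This includes functions of one modality, by taking $f=0$ or $g=0$.

### Proof of Theorem 4.3

We may assume $\sigma^2+r_n\le\eta$. If $\eta\ge1$, then (5) is vacuous, the true encoders and masks satisfy (4), and the bounds are trivial. Otherwise, enlarging the constant in the theorem makes $n$ as large as needed. We use a bounded number of events, each failing with probability at most $n^{-3\beta}$. All depend only on the unperturbed sample.

**Step A: The truth is feasible.** Let $F,G$ be the identities and let $\hat S_i=S_i$. Then $D_{ii}\le\zeta_i^2$, which gives (4).

A near miss either has $\zeta_i>\rho$ or belongs to the event
$$E=\{|U_j-W_j|\le2\rho\text{ for some }j\in[d]\setminus\mathbf S\}.$$
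The first kind has frequency at most $\sigma^2/\rho^2$. Under $\mu_S$, the conditional probability of $E$ given $U$ is at most $4d\rho$. Apply Lemma A.5 with $\theta=\rho$ to each $E\cap\{\mathbf S=S\}$, and then use (9). For $\|\varphi\|_\beta\le1$ this gives
$$\mathbb E_n[1_E\varphi(U)^2]\le C\rho\|\varphi\|^2+C_\rho r_n\le C\rho\,\mathbb E_n\varphi(U)^2+C_\rho r_n .$$
Since $|\varphi(U_i')-\varphi(U_i)|\le C\zeta_i$,
$$\frac1n\sum_{i\in N}\varphi(U_i')^2\le\frac{C\rho}n\sum_i\varphi(U_i')^2+C_\rho(\sigma^2+r_n).$$
This implies (5) when $C\rho\le\sqrt\rho$ and $\eta\ge C_\rho(\sigma^2+r_n)$. The caption side is identical.

Errors and probabilities are bounded, so from now on we may assume that $\eta$ is below a small constant depending on $\rho$ and $\tau$. Fix $\omega=\min(\omega_0,\rho/4)$ and $\delta=\delta_0(\omega)/3$.

**Step B: Negative pairs force large masks.** The law of $F(U)$ has a density between $c$ and $C$ on the cube. For $\tau\le1$, $A\subseteq[d]$ and $y\in I^A$, it follows that
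$$c\,\tau^{|A|/2}\le\mathbb E\,e^{-|F_A(U)-y|^2/\tau}\le C\tau^{|A|/2}.$$
For fixed $\tau$, the integrands are uniformly bounded and uniformly Lipschitz. By a finite net and Hoeffding's inequality, their averages over the $U_l'$ obey the same bounds up to a factor of two, once $n$ is large and $\sigma$ is small. The objective (3) therefore equals

$$\frac1{n\tau}\sum_iD_{ii}-\Big(\tfrac12\log\tfrac1\tau-\lambda\Big)\mathbb E_n|\hat S|+O(1), \tag{10}$$

where the bound on the last term does not depend on $\tau$.

For $\eta\le\tau$, the first term lies in $[0,1]$ at every feasible point. Comparing a near-minimizer with the truth gives
$$\Big(\tfrac12\log\tfrac1\tau-\lambda\Big)\big(\mathbb E_n|\mathbf S|-\mathbb E_n|\hat S|\big)\le C.$$
For $\tau\le\tau_0(\rho,\lambda)$ we conclude that

$$\mathbb E_n|\hat S|\ge\mathbb E_n|\mathbf S|-\delta. \tag{11}$$

A feasible maximizer of $\sum_i|\hat S_i|$ satisfies (11) too. The remaining steps use only (4), (5) and (11).

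**Step C: Coarse identification.** By (2) and (4),

$$\mathbb E_n\sum_{j\in\hat S}\Delta_j^2\le C\eta. \tag{12}$$

For small $\eta$, this gives $\mathbb E_n|A_\delta|\ge\mathbb E_n|\hat S|-C\eta/\delta^2\ge\mathbb E_n|\mathbf S|-2\delta$.

Take a finite $\delta$-net of the possible maps $(\Delta_j)_{j\le d}$, and apply Hoeffding's inequality to $|A_{2\delta}|-|\mathbf S|$ for each member. Uniformly over encoders,
$$\mathbb E(|A_{3\delta}|-|\mathbf S|)\ge\mathbb E_n(|A_\delta|-|\mathbf S|)-\delta .$$
For our encoders the right side is at least $-3\delta$, so Lemma A.3 applies. After relabelling, $(F,G)$ is within $\omega$ of an exact pair. In particular,

$$|\Delta_j|\le\rho/2\quad\text{on }\Gamma_S,\qquad j\in S\in\mathcal M. \tag{13}$$

This step does not use (5). Relabelling preserves both constraints.

**Step D: Absorbing the hidden error.** Fix $j\in S\in\mathcal M$ and let $e=\|\Delta_j\|_S$. Define $f=F_j-\Pi_SF_j$ on the frame cube and $g=G_j-\Pi_SF_j$ on the caption cube. Both have Hölder norm at most $2L$, and

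$$\Delta_j=f-g\ \text{ on }\Gamma_S,\qquad \|f\|^2+\|g\|^2=e^2. \tag{14}$$

By (H4), a fixed multiple of $f\circ F^{-1}$ is an admissible test function in (5). Using (2), and then (9) summed over the masks, we get
$$\frac1n\sum_{i\in N}f(U_i)^2\le4\sqrt\rho\,\mathbb E_nf^2+C\eta\le C\sqrt\rho\,\|f\|^2+C\eta .$$
The same holds for $g$.

Now split $\mathbb E_n[1_S\Delta_j^2]$ into three parts.

- Pairs with $j\in\hat S_i$ contribute at most $C\eta$, by (12).
- Pairs with $L\zeta_i>\rho/2$ have $\Delta_j^2\le L^2\zeta_i^2$, by (13). They contribute at most $L^2\sigma^2$.
- Every other pair has $j\notin\hat S_i$ and $|\hat u_{ij}-\hat w_{ij}|\le\rho$, so it is a near miss. By (14) and the last display, these pairs contribute at most $C\sqrt\rho\,e^2+C\eta$.

With (9), this yields $e^2\le C\sqrt\rho\,e^2+C\eta$, where $C$ does not depend on $\rho$. For small $\rho$ we obtain $e^2\le C\eta$.

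**Step E: Blocks and masks.** Lemma A.4 gives $\operatorname{err}_K(B)\le C\eta$ for all $B\in\mathcal B$. For $t\le1$, Markov's inequality and Lemma A.1 give
$$\mathbb P(A_t\ne\mathbf S)\le\mathbb P(\mathbf S\not\subseteq A_t)+\mathbb P(|A_t|>|\mathbf S|)\le C\eta/t^2+Ct .$$
Take $t=\eta^{1/3}$. ∎

### Proof of Proposition 4.4

We reduce to noiseless regression and use the empty-cell argument familiar from that problem [22]. Constants here may depend on $K$.

**Step A: Bumps.** Fix a smooth $\psi:\mathbb R^p\to[0,1]$, compactly supported in $(0,1)^p$ and equal to one on $[1/4,3/4]^p$. For a subcube $Q$ with corner $x_Q$ and side $r$, let
$$v_Q(x)=a_0r^\beta\psi((x-x_Q)/r),\qquad\text{so that}\qquad \|v_Q\|^2=c\operatorname{vol}(Q)^{1+2/\alpha}.$$
Consider sums $\sum_Qc_Qv_Q$ over congruent cubes with disjoint interiors, where $|c_Q|\le1$. For a small constant $a_0=a_0(p,\beta)$, these sums have small Hölder norm and vanish near the boundary. Adding such sums to coordinates of the identity therefore gives an $L_0(p,\beta)$-regular map with Jacobian determinant in $[1/2,2]$.

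By symmetry, assume $p_{\rm V}=p$. Pick $j\in B$ and $l\in[p]\setminus B$. For even $M$, use the grid cubes of side $1/M$ in $\{x_l\le1/2\}$. For a sign vector $s$ and $\gamma\in[0,1]$, let $\Phi_s$ add $\gamma\sum_Qs_Qv_Q$ to coordinate $j$. This map preserves each grid cube.

Model $s$ has $g^{\rm V}=\Phi_s^{-1}$, $g^{\rm T}=\mathrm{id}$, and uniform masks and latents. With $\mathcal H=\{(\Phi_s,\mathrm{id})\}_s$, it satisfies Condition 4.2 for large $L$.

**Step B: Small error determines the bumps.** Suppose one labelled estimate has error at most $\varepsilon^2$ in both models $s$ and $s'$. Let $H=\bar h_j\circ h'$, with $\bar h$ taken from model $s$ and $h'$ from model $s'$. Then
$$\|(\Phi_s)_j-H\circ(\Phi_{s'})_B\|\le C\varepsilon .$$
Both maps are the identity on $\{x_l>1/2\}$, and $l\notin B$. So $H$ is within $C\varepsilon$ of the $j$-th coordinate function in $L^2(I^B)$. The Jacobian bound then gives
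$$\|(\Phi_s)_j-(\Phi_{s'})_j\|\le C\varepsilon .$$
For each of the $d!$ relabellings, let $\hat s$ be a model in which the estimate has least error. If the true model is $s$, the error under that relabelling is at least
$$c\,\gamma^2M^{-2\beta-p}\,\#\{Q:\hat s_Q\ne s_Q\}.$$

**Step C: Unobserved signs.** Draw $s$ uniformly and condition on the latents and masks. Suppose the data do not involve some $q\ge M^p/4$ of the signs. By Hoeffding's inequality, every guess $\hat s$ is wrong on at least $q/4$ of them, except with probability $d!\,e^{-q/8}$. This is at most $1/2$ once $M\ge M_0(p)$. The expected error is then at least $c\gamma^2M^{-2\beta}$. We apply this twice.

First take $\gamma=1$, and let $M\ge M_0$ be the least even integer with $M^p\ge4n$. At least $M^p/4$ of the cubes contain no $U_i$, which gives the bound $cn^{-2\beta/p}$. With $T$ frames per video, the same argument applies with $nT$ in place of $n$.

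Next take $\gamma=\sigma$, a fixed even $M\ge M_0$, and $U_i'=\Phi_s(U_i)$, $W_i'=W_i$. Then (2) holds, and the observed frame is $U_i$ whatever $s$ is. This gives the bound $c\sigma^2$. ∎

### Proof of Proposition 4.5

Fix $S$, $w$, and $A\subseteq[d]$ with $|A|=|S|+1$. The set $\{u:F_A(u)=G_A(w)\}$ is a locally Lipschitz image of a set of dimension $p_{\rm V}-|S|-1$. It is therefore null in the fibre $\{u_S=w_S\}$. Hence every feasible point has $|\hat S|\le|A_0|\le|\mathbf S|$ almost surely.

The true encoders with $\hat S=A_0$ attain equality. Every maximizer thus has $\hat S=A_0$ and $|A_0|=|\mathbf S|$ almost surely. The set $\{|A_0|\ge|S|\}$ is closed and has full measure in $\Gamma_S$, so it is all of $\Gamma_S$. Lemma A.2 gives exactness after relabelling. Then $\mathbf S\subseteq A_0$, and so $\hat S=\mathbf S$ almost surely. ∎

### Proof of Theorem 5.1

Constants may now depend on $T$.

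**Step A: Chance agreements.** For the upper bound we may assume that $\eta$ is small and $n$ is large. The truth is feasible, so every solution has $\mathbb E_n|\hat S|\ge\mathbb E_n|\mathbf S|$. Apply Step C of the proof of Theorem 4.3 to the first frames. After relabelling, $(F,G)$ is within any prescribed constant $\omega\le\omega_0$ of an exact pair.

The map $F_S(s,\cdot)$ is then within $\omega$ of a constant. Since $\beta>1$, Hölder balls are compact in $C^1$. So for small $\omega$, this map has Lipschitz constant at most $1/(2L)$. It follows that $F_{S^c}(s,\cdot)$ is $2L$-bi-Lipschitz onto its image, and it sends Lebesgue measure to a measure of bounded density.

Under the uniform law the frames are independent given $W$. For $j\in[d]$, the event
$$E_{j,\delta}=\Big\{j\notin\mathbf S,\ \max_t|\Delta_j(U^t,W)|\le\delta\Big\}$$
therefore has probability at most $C\delta^T$.

Choose $\delta=\max(\eta^{1/(T+2)},n^{-1/(T+\alpha)})$. Then $\delta^T\le m$ and $\delta^{-\alpha}+\log n\le Cn\delta^T$. Take a $\delta$-net inside the set of functions $\Delta_j$ of pairs that are $\omega$-close to exact ones. Apply Bernstein's inequality to $E_{j,2\delta}$ for each member. By (H1) and a union bound, $\mathbb P_n(E_{j,\delta})\le C\delta^T$ for all such pairs. Therefore
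$$\mathbb E_n|\mathbf S\setminus\hat S|\le\mathbb E_n|\hat S\setminus\mathbf S|\le C\delta^T+\eta/\delta^2\le Cm .$$

**Step B: The upper bound.** Fix $j\in S\in\mathcal M$ and let $e=\|\Delta_j\|_S$. By (14) and (H3), $\sup_{\Gamma_S}\Delta_j^2\le Ce^{4/(2+\alpha)}$. Split the sample according to whether $j\in\hat S_i$, and use (9):
$$e^2\le C\big(\eta+r_n+m\,e^{4/(2+\alpha)}\big).$$
Hence $e^2\le C(\eta+r_n+m^{1+2/\alpha})$. Lemma A.4 completes the upper bound.

**Step C: A hidden bump.** For both lower bounds, the generators are the identities. The class $\mathcal H$ consists of the identity pair and of competitors with
$$F_1=u_1+v_{Q_0}(u),\qquad G_1=w_1,$$
for one cube $Q_0$. A competitor activates coordinate 1 exactly when no frame of the clip lies in $Q_0$, at no alignment cost. Coordinate 2 is specified below, and the other coordinates are unchanged.

Since $U_1=W_1$, a competitor has
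$$\operatorname{err}_K(\{1\})\ge\tfrac12\|v_{Q_0}\|^2=c\operatorname{vol}(Q_0)^{1+2/\alpha}.$$
A relabelling that moves coordinate 1 gives error at least $c$, because every other $G_j$ is independent of $W_1$ and has variance bounded below. It thus suffices to show that some competitor scores strictly higher in (6) than the identity can.

**Step D: Part (a).** Let $\delta=\eta^{1/(T+2)}$ and $m_0=\delta^T$. For the identity, $\mathbb P(E_{j,\delta})\le2^Tm_0$. With probability tending to one, all its feasible masks satisfy
$$\mathbb E_n|\hat S|\le1+\eta/\delta^2+\sum_{j\ge2}\mathbb P_n(E_{j,\delta})\le1+C_0m_0,\qquad C_0=1+p2^{T+1}.$$

Choose $R$ with $(2R)^T/4=C_0+2$, and $\nu\in(0,1)$ with $(C_0+2)T\nu^2R^2\le1/2$. Let $\chi$ be a smooth increasing diffeomorphism of $I$ with slope $\nu$ on $[0,1/2]$. The single competitor has
$$F_2=\chi(u_2),\qquad G_2=\chi(w_2),\qquad \operatorname{vol}(Q_0)=m_0/T .$$
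It is $L$-regular for an $L$ that does not depend on $\eta$.

Activate coordinate 2 when $W_2\in[1/8,3/8]$ and $\max_t|U_2^t-W_2|\le R\delta$. For $R\delta\le1/8$, this event has probability $(C_0+2)m_0$, and the expected alignment cost is at most $\eta/2$. Coordinate 1 is omitted with probability at most $m_0$. The expected mask size is therefore at least $1+(C_0+1)m_0$. By the law of large numbers, the competitor is feasible and beats the identity with probability tending to one. Step C gives (a).

**Step E: Part (b).** Here $T=1$ and $\eta=0$, so the identity scores at most $n$ almost surely. Use the grid of side $1/M$, where $M=\lceil n^{1/(p+\beta)}\rceil$. The competitors have $G=\mathrm{id}$ and $F_2=u_2+\sum_Qc_Qv_Q$, for all choices $|c_Q|\le1$.

Call a cube *usable* if some pair has its frame in the concentric cube of half the side, and $|U_2-W_2|\le a_0M^{-\beta}$. A given pair does this with probability at least $cM^{-p-\beta}\ge c/n$. Each cube is therefore usable with probability at least $c$. These events are pairwise negatively correlated. By Chebyshev's inequality, at least $c_1M^p$ cubes are usable with probability tending to one.

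In each usable cube, choose $c_Q$ so that one such pair agrees exactly in coordinate 2. Take $\operatorname{vol}(Q_0)=c_1M^p/(2n)$. With probability tending to one, $Q_0$ contains fewer than $c_1M^p$ frames, so this competitor scores more than $n$. Since $M^p/n\ge n^{-1/(1+\alpha)}$, Step C gives (b). ∎
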